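# A Short Proof of Selection Consistency for Ultrahigh-Dimensional Additive Hazards Models, with a Corrected Statement

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Additive hazards model; concave penalty; counterexample; sieve estimation; structure identification.

*MSC 2010:* Primary 62N02; secondary 62G20.

*Abstract:* The main theorem of Liu, Liu, Su, & Zhao (2021) asserts sparsity, structure identification and a convergence rate for a penalized spline estimator in the additive hazards model. We show that the theorem is false as stated, so it cannot be proved at its printed strength. We then give a short proof of a corrected version. It keeps the objective function, both selection conclusions and the rate, and it allows exponentially many covariates and a diverging number of important ones. The design and tuning conditions are changed, and the nonlinear rate applies to the covariate effects instead of their coefficient functions. The proof uses two lemmas and no entropy calculations.

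## 1. INTRODUCTION

In an additive hazards model, covariates shift the hazard by an additive amount. The estimating equation of Lin & Ying (1994) is linear in the coefficients, so variable selection becomes a penalized quadratic problem. For linear effects in high dimensions, Gaïffas & Guilloux (2012) analyzed the LASSO. Lin & Lv (2013) treated concave penalties, including the SCAD of Fan & Li (2001) and the MCP of Zhang (2010). For Cox models, Honda & Yabe (2017) separated constant from varying effects by an orthogonal spline basis.

Liu, Liu, Su, & Zhao (2021), henceforth LLSZ, combined these ideas to classify effects as zero, linear or nonlinear. The argument for their Theorem 1 has six lemmas, two of which are referred to Lin & Lv (2013). It uses bracketing entropy, a Talagrand-type inequality and a general rate theorem for M-estimators. We know of no other proof. Our references to LLSZ follow the authors' manuscript.

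This paper makes two contributions. First, we show that their theorem needs correction. Its hypotheses allow the penalty to overwhelm the signal, and they force this when $p\ge n$. Moreover, no estimator attains its rate for all the coefficient functions it covers. Second, we prove a corrected theorem directly. On the true model we minimize a modified objective that pays a small charge for each nonzero block. Every surviving block is then large, and there the modified and original objectives differ by a constant. One comparison of objective values gives the rate, and the Cauchy–Schwarz inequality gives both selection statements.

The closest earlier result is that of Lin & Lv (2013). Like them and Fan & Li (2001), we minimize on the true model and then check the remaining gradients. The gap created by a counting penalty is the familiar hard-thresholding property. For this and its links with concave penalties, see Zhang & Zhang (2012), Fan & Lv (2014) and Zhang, Pan, & Bi (2020). Our score bound uses the hyperbolic cosine argument of Pinelis (1994), and Janz (2026) gives related inequalities in continuous time. Splitting a sample into disjoint pairs goes back to Hoeffding (1963). Cohen, Davenport, & Leviatan (2013) applied matrix Chernoff bounds to series least squares.

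Section 2 describes the estimator. Section 3 states the counterexamples and the corrected theorem, and Section 4 discusses its limits. All proofs are in the Appendix.

## 2. ESTIMATION PROCEDURE

### 2.1. Model setting

We observe $n$ independent and identically distributed subjects on $[0,\tau]$ under conditionally independent censoring. Subject $i$ has failure counting process $N_i$, at-risk indicator $Y_i$, and predictable covariates $\boldsymbol Z_i(t)\in[a,b]^p$. The hazard is

$$\lambda(t|\boldsymbol Z)=\lambda_0(t)+f_0(t),\qquad f_0(t)=\sum_{j=1}^p g_{0j}(Z_j(t)),\qquad g_{0j}(z)=z\phi_{0j}(z), \tag{1}$$

with $E\int_0^\tau g_{0j}(Z_j(t))dt=0$. Thus $M_i=N_i-A_i$ is a martingale, where $A_i(t)=\int_0^tY_i(u)\lambda(u|\boldsymbol Z_i)du$.

The function $\phi_{0j}$ is a nonzero constant $\beta_{0j}$ for $j\in\mathcal B$, is nonconstant for $j\in\mathcal C$, and is zero for $j\in\mathcal D$. Put $\mathcal A=\mathcal B\cup\mathcal C$ and $s=|\mathcal A|\ge1$. The $\phi_{0j}$ are uniformly bounded, and their $k$th derivatives are uniformly Hölder of order $\alpha\in(0,1]$, where $\varsigma=k+\alpha>1/2$.

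For vectors, $\|\cdot\|$ is the Euclidean norm. For functions on $[a,b]$, let

$$\|h\|^2=\frac1{b-a}\int_a^bh^2,\qquad \|h\|_*=\min_{y\in\mathbb R}\|h-y\|.$$

We write $\mathbb P_n$ for the sample average and $\pi(t)=P(Y(t)=1)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $p$ or $s$.

### 2.2. Sieve estimation

Let $\mathcal S_n$ be the space of splines of order $m\ge\max(2,k+1)$ on equal cells of $[a,b]$. Its dimension is $q\asymp n^\nu$, where $0<\nu<1/2$. As in Honda & Yabe (2017), take a basis $\boldsymbol B$ with $B_1=q^{-1/2}$ and $(b-a)^{-1}\int_a^b\boldsymbol B\boldsymbol B^T=q^{-1}I_q$.

Let $\boldsymbol X(t)$ stack the vectors $\boldsymbol X_j(t)=Z_j(t)\boldsymbol B(Z_j(t))$. For $\boldsymbol\theta=(\boldsymbol\theta_1^T,\dots,\boldsymbol\theta_p^T)^T$, define

$$\phi_{\theta,j}=\boldsymbol\theta_j^T\boldsymbol B,\qquad g_{\theta,j}(z)=z\phi_{\theta,j}(z),\qquad f_\theta(t)=\boldsymbol\theta^T\boldsymbol X(t).$$

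A bar denotes the average over the subjects at risk. Set

$$\boldsymbol b=\mathbb P_n\int_0^\tau(\boldsymbol X-\overline{\boldsymbol X})dN,\qquad \boldsymbol V=\mathbb P_n\int_0^\tau Y(\boldsymbol X-\overline{\boldsymbol X})^{\otimes2}dt.$$

The loss is $L(\boldsymbol\theta)=\frac12\boldsymbol\theta^T\boldsymbol V\boldsymbol\theta-\boldsymbol b^T\boldsymbol\theta$, and its negative gradient is $\boldsymbol U(\boldsymbol\theta)=\boldsymbol b-\boldsymbol V\boldsymbol\theta$.

Each $\boldsymbol\theta_j$ has two blocks. The first coordinate $\theta_{j1}$ determines the mean of $\phi_{\theta,j}$, and the remainder $\boldsymbol\theta_{j1-}$ determines its nonconstant part. We index the $2p$ blocks by $G$. Put $P_G(x)=\lambda_1\rho_1(x;\lambda_1)$ for blocks of the first kind and $P_G(x)=\lambda_2\rho_2(x;\lambda_2)$ for those of the second. The objective function of LLSZ is

$$Q(\boldsymbol\theta)=L(\boldsymbol\theta)+\sum_GP_G(\|\boldsymbol\theta_G\|). \tag{2}$$

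An estimator $\hat{\boldsymbol\theta}$ is a local minimizer of $Q$, as in their proof and in Lin & Lv (2013). It gives $\hat\phi_{nj}=\phi_{\hat\theta,j}$, $\hat{\boldsymbol\beta}_n=(q^{-1/2}\hat\theta_{j1})_{j\in\mathcal B}$ and the centred effects used by LLSZ,

$$\hat g_{nj}=\Pi_jg_{\hat\theta,j},\qquad \Pi_jh=h-\frac1\tau\mathbb P_n\int_0^\tau h(Z_j(t))dt.$$

## 3. ASYMPTOTIC PROPERTIES

Let $\lambda=\lambda_1\wedge\lambda_2$ and $\eta_n=n^{-\nu\varsigma}+n^{-(1-\nu)/2}\asymp q^{-\varsigma}+(q/n)^{1/2}$. We retain two conditions of LLSZ.

**Condition 1** Each $\rho_i(\cdot\,;\lambda_i)$ is nondecreasing and concave on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. The slope $\rho_i'(0+)$ is a positive constant that does not depend on $\lambda_i$.

**Condition 2** $\int_0^\tau\lambda_0(t)dt<\infty$ and $\pi(\tau)\ge c$.

LLSZ also assume that $\rho_i'$ increases with $\lambda_i$. Their design condition concerns integrated second-moment matrices. Those of $\boldsymbol Z_{\mathcal C}$ and of the residual of $\boldsymbol Z_{\mathcal B}$ after projection on $\boldsymbol Z_{\mathcal C}$ are bounded below, and that of the projection is bounded above. They further require $\mu=\Lambda_{\min}(\boldsymbol D_{\mathcal{AA}})-\kappa_0>0$, where

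$$\boldsymbol D_{\mathcal{AA}}=\int_0^\tau\pi(t)\,\mathrm{Cov}\{(g_{0j}(Z_j(t)))_{j\in\mathcal A}\mid Y(t)=1\}\,dt.$$

Following Lin & Lv (2013), we read $\kappa_0$ as a curvature of the scalar functions $P_G$. Then $|\kappa_0|\le1$ for the LASSO, SCAD and MCP. (Differentiating through the Euclidean norm instead would make $\kappa_0$ infinite whenever a linear or unimportant covariate is present.) Their remaining assumptions are $0.25/\varsigma<\nu<0.5$ and

$$\begin{gathered}\frac{\eta_n^{-2}}{\log p}\to\infty,\qquad\frac{n+\eta_n^{-2}}{\log(s\vee n)}\to\infty,\qquad\frac{(n+\eta_n^{-2})\mu^2}{s^2\log(s\vee n)}\to\infty,\\ \frac{n\lambda^2}{\log(p\vee n)}\to\infty,\qquad\frac{n\lambda^2\eta_n^{-2}}{p^2\log(p\vee n)}\to\infty.\end{gathered}\tag{3}$$

Their Theorem 1 claims that, with probability tending to one,

(i) $\hat{\boldsymbol\theta}_j=0$ for all $j\in\mathcal D$;

(ii) $\hat{\boldsymbol\theta}_{j1-}=0$ for all $j\in\mathcal B$;

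(iii) $\|\hat{\boldsymbol\beta}_n-\boldsymbol\beta_0\|^2+\sum_{j\in\mathcal C}\|\hat\phi_{nj}-\phi_{0j}\|^2=O_p(s^2\eta_n^2)$.

To test this claim, let the covariates be independent, constant in time and uniform on $[-1,1]$. Take $\nu=1/(2\varsigma+1)$ and $K=4000$, censor at $\tau=1/K$, and let

$$\lambda(t|\boldsymbol Z)=K\{3+Z_1+Z_2\psi(Z_2)\}. \tag{4}$$

Here $\psi:[-1,1]\to[1/2,1]$ is a fixed even, nonconstant function with the smoothness of Section 2.1.

**Proposition 1** *(Counterexamples) Model (4) satisfies the model and design assumptions of LLSZ, with $\mu\ge1$ for the group LASSO, SCAD and MCP. Let $p$, $\lambda_1$ and $\lambda_2$ be any sequences satisfying (3).*

*(a) For the group LASSO, no sequence of local minimizers satisfies (i)–(iii). The same holds for the group SCAD and MCP if $p\ge n$.*

*(b) For every sequence of estimators $\check\phi_n$, there is a $\psi$ such that $\|\check\phi_n-\phi_{02}\|$ is not $O_p(\eta_n)$. For the group SCAD and MCP with $\lambda_1\vee\lambda_2=o(q^{1/2})$, there is a $\psi$ such that no sequence of local minimizers satisfies (i)–(iii).*

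These cases do occur. For example, (3) holds with $p=\lambda_1=\lambda_2=n$, and with $p=3$ and $\lambda_1=\lambda_2=n^{-1/2}\log n$. Part (a) shows that the penalty must be bounded from above. Part (b) arises because the hazard depends on $z\phi_{0j}(z)$, which says little about $\phi_{0j}$ near zero.

For the corrected statement, let $\Theta_0$ be the subspace of vectors satisfying (i) and (ii). For $\boldsymbol\theta\in\Theta_0$, define

$$\|\boldsymbol\theta\|_*^2=\sum_{j\in\mathcal A}\|g_{\theta,j}\|_*^2,\qquad\text{and let}\qquad\chi_n=\sup_{0\ne\phi\in\mathcal S_n}\frac{\|\phi\|}{\|z\phi\|_*}.$$

The function $z\phi(z)$ is constant only if the spline $\phi$ is zero. Hence $\|\cdot\|_*$ is an inner-product norm on $\Theta_0$, $c\le\chi_n<\infty$, and

$$q^{-1}\|\boldsymbol\theta\|^2=\sum_{j\in\mathcal A}\|\phi_{\theta,j}\|^2\le\chi_n^2\|\boldsymbol\theta\|_*^2. \tag{5}$$

Split each $\phi_{0j}$ into its mean over $[a,b]$ and the remainder. Let $d_n$ be the smallest norm among those of these parts that are nonzero.

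**Condition 3** (a) $\int_0^\tau P(Z_j(t)\in I)dt\le C|I|$ for every $j$ and every interval $I$. (b) For all $\boldsymbol\theta\in\Theta_0$,

$$\int_0^\tau\pi(t)\,\mathrm{Var}\{f_\theta(t)\mid Y(t)=1\}\,dt\ge c\|\boldsymbol\theta\|_*^2.$$

**Condition 4** There are numbers $\omega_n>0$ such that, with $\varepsilon_n=\max_GP_G'(\omega_n)$,

(a) $q\chi_n^2\varepsilon_n^2=O(s\eta_n^2)$;

(b) either $\omega_n^2=O(sq\eta_n^2)$ or $\chi_n^2\omega_n^2=o(qd_n^2)$.

Condition 3 replaces the design condition of LLSZ and their assumption on $\mu$. Part (b) is the usual requirement that additive components cannot cancel one another (cf. Stone, 1985), and it involves only the important covariates. Condition 3 holds for independent time-constant covariates with densities bounded above and below, provided $P(Y(\tau)=1|\boldsymbol Z)\ge c$. Indeed, the integrand in (b) equals $\min_yE[Y(t)\{f_\theta-y\}^2]$, which is then at least $c\,\mathrm{Var}f_\theta$.

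Condition 4 supplies the missing upper bound: the penalty must be nearly flat beyond a moderate threshold. For the SCAD or MCP with shape parameter $\gamma$, take $\omega_n=\gamma(\lambda_1\vee\lambda_2)$. Then $\varepsilon_n=0$, and the condition only bounds the tuning parameters. The first alternative in (b) needs no minimum signal strength.

**Theorem 1.** *(Selection consistency and rate) Suppose that Conditions 1–4 hold and*

$$\frac{n}{q\log(p\vee n)}\to\infty,\qquad\frac{n}{sq\log n}\to\infty,\qquad\frac{n\lambda^2}{\log(2p)}\to\infty,\qquad\frac{q\lambda^2}{s^2\eta_n^2}\to\infty. \tag{6}$$

*Then there is a $\hat{\boldsymbol\theta}$ that, with probability tending to one, is a local minimizer of $Q$ on $\mathbb R^{pq}$ and satisfies*

*(i) (Sparsity) $\hat{\boldsymbol\theta}_j=0$ for all $j\in\mathcal D$;*

*(ii) (Structure identification) $\hat{\boldsymbol\theta}_{j1-}=0$ for all $j\in\mathcal B$;*

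*(iii′) ($L_2$-loss) $\|\hat{\boldsymbol\beta}_n-\boldsymbol\beta_0\|^2+\sum_{j\in\mathcal C}\|\hat g_{nj}-g_{0j}\|^2=O_p(s^2\eta_n^2)$.*

When $\mu$ is bounded, the first three limits in (6) follow from (3). The last limit replaces the last one in (3) and depends on $s$ instead of $p$. It is the weaker of the two when $p\ge s\sqrt n$, although it can be stronger for small $p$. It follows from the third limit in (6) when $s$ is bounded and $\nu\ge1/(2\varsigma+1)$.

To see which dimensions are covered, suppose that $0\in[a,b]$. The centring in (1) forces this whenever $\mathcal B\neq\emptyset$. Hardy's inequality and equivalence of norms for polynomials on each cell give $\|\phi\|\le2\|(z\phi)'\|\le Cq\|z\phi\|_*$, so $\chi_n\le Cq$. For the SCAD and MCP, all the tuning requirements are therefore met if

$$\sqrt{\frac{\log(2p)}n}+\frac{s\eta_n}{\sqrt q}\ll\lambda_1=\lambda_2\ll\frac{d_n}{\sqrt q}.$$

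If $d_n\ge c$, such a choice exists and (6) holds whenever $\log p=o(\eta_n^{-2})$ and $s\eta_n\to0$. This includes every $p$ allowed by (3) and every $s$ for which the bound in (iii) tends to zero.

## 4. DISCUSSION

Theorem 1 differs from the statement of LLSZ in Conditions 3 and 4, in the last limit of (6), and in the loss used for nonlinear components. Proposition 1 shows that the penalty must be restricted and that the loss or its rate must change. We do not claim that our conditions are the weakest possible. They exclude the group LASSO, which fails in model (4) for every tuning sequence allowed by (3).

Like the result of Lin & Lv (2013), the theorem establishes the existence of a good local minimizer. It does not show that this point is the global minimizer or that a given algorithm finds it. We have not examined the asymptotic normality asserted in Theorem 2 of LLSZ.

## APPENDIX

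Apart from basic martingale calculus, the proof of Theorem 1 uses two published results.

*Spline approximation* (de Boor, 2001, Chapter XII). If $m\ge k+1$ and $\phi^{(k)}$ is Hölder of order $\alpha$ with constant $H$, then some element of $\mathcal S_n$ is within $CHq^{-\varsigma}$ of $\phi$ in the supremum norm.

*Matrix Chernoff inequality* (Tropp, 2012, Theorem 1.1). Let $\boldsymbol W_i$ be independent positive semidefinite matrices of order $d$, with eigenvalues at most $R$. Put $w=\Lambda_{\min}(\sum_iE\boldsymbol W_i)$. Then $P\{\Lambda_{\min}(\sum_i\boldsymbol W_i)\le w/2\}\le d(2/e)^{w/(2R)}$.

Let $\mathcal P_n$ be the space of functions that are polynomials of degree at most $m$ on each cell. It contains $\mathcal S_n$, the constants and every $g_{\theta,j}$. All norms on polynomials of degree at most $m$ are equivalent, so rescaling gives

$$\sup_Ih^2\le Cq\int_Ih^2\qquad\text{for every }h\in\mathcal P_n\text{ and every cell }I. \tag{A.1}$$

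Taking $h=\boldsymbol v^T\boldsymbol B$ with $\|\boldsymbol v\|=1$ shows that $\|\boldsymbol B(z)\|\le C$. Now take $h$ to be $g_{\theta,j}$ minus its mean, and sum over $j$. For any two subjects $i$ and $i'$, this gives

$$|f_{\theta,i}(t)-f_{\theta,i'}(t)|\le C\sqrt{sq}\,\|\boldsymbol\theta\|_*,\qquad\boldsymbol\theta\in\Theta_0. \tag{A.2}$$

Define $\langle f,f'\rangle_n=\mathbb P_n\int_0^\tau Y(f-\overline f)(f'-\overline{f'})dt$, with seminorm $\|\cdot\|_n$. Then $\|f_\theta\|_n^2=\boldsymbol\theta^T\boldsymbol V\boldsymbol\theta$ and $\|f\|_n^2\le\mathbb P_n\int_0^\tau f^2dt$. Substitute $dN=dM+Y(\lambda_0+f_0)dt$ in $\boldsymbol b$. The baseline cancels, leaving

$$\boldsymbol U(\boldsymbol\theta)=\boldsymbol\xi+\langle\boldsymbol X,f_0-f_\theta\rangle_n,\qquad\boldsymbol\xi=\mathbb P_n\int_0^\tau(\boldsymbol X-\overline{\boldsymbol X})dM. \tag{A.3}$$

Finally, choose $\boldsymbol\theta^*\in\Theta_0$ with $\phi_{\theta^*,j}=\beta_{0j}$ for $j\in\mathcal B$ and $\sup|\phi_{\theta^*,j}-\phi_{0j}|\le Cq^{-\varsigma}$ for $j\in\mathcal C$. By adding constants, which at most doubles these errors, we arrange that $\phi_{\theta^*,j}$ and $\phi_{0j}$ have the same mean. Then

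$$\|f_0-f_{\theta^*}\|_n\le Csq^{-\varsigma}. \tag{A.4}$$

**Lemma A.1** *(Bounds for $\boldsymbol V$) Assume Conditions 2 and 3 and the first two limits in (6). With probability tending to one:*

*(a) $\mathbb P_n\int_0^\tau h(Z_j(t))^2dt\le C\|h\|^2$ for all $j\le p$ and $h\in\mathcal P_n$. In particular, for some constant $C_0$, every diagonal block $\boldsymbol V_{jj}$ has eigenvalues at most $C_0/q$.*

*(b) $\|f_\theta\|_n\ge c\|\boldsymbol\theta\|_*$ for all $\boldsymbol\theta\in\Theta_0$.*

*Proof.* (a) Fix $j$ and a cell $I$. Let $O_i\in[0,1]$ be the fraction of $[0,\tau]$ that $Z_{ij}$ spends in $I$. Condition 3(a) gives $EO_i\le C/q$. Since $e^x\le1+2x$ on $[0,1]$,

$$P\Big(\sum_iO_i\ge3Cn/q\Big)\le e^{-3Cn/q}(1+2C/q)^n\le e^{-Cn/q}.$$

There are at most $pq$ pairs $(j,I)$. By (6), with probability tending to one, all the averages $\mathbb P_nO$ are therefore at most $3C/q$. Multiply by (A.1) and sum over the cells to obtain the first assertion. For the second, take $h(z)=z\boldsymbol v^T\boldsymbol B(z)$, for which $\|h\|^2\le C\|\boldsymbol v\|^2/q$.

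(b) Group the subjects into disjoint pairs and use $(x-y)^2+(x'-y)^2\ge(x-x')^2/2$. This removes the risk-set average:

$$n\|f_\theta\|_n^2\ge\sum_{i\le n/2}W_i(\boldsymbol\theta),\qquad W_i(\boldsymbol\theta)=\frac12\int_0^\tau Y_{2i-1}Y_{2i}(f_{\theta,2i-1}-f_{\theta,2i})^2dt.$$

The $W_i$ are independent nonnegative quadratic forms on $\Theta_0$, and $W_i(\boldsymbol\theta)\le Csq\|\boldsymbol\theta\|_*^2$ by (A.2). Conditions 2 and 3(b) give

$$EW_i(\boldsymbol\theta)=\int_0^\tau\pi(t)^2\,\mathrm{Var}\{f_\theta(t)\mid Y(t)=1\}\,dt\ge c\|\boldsymbol\theta\|_*^2.$$

Apply the matrix Chernoff inequality in a basis orthonormal for $\|\cdot\|_*$. The assertion fails with probability at most $sq\exp\{-cn/(sq)\}$, which tends to zero by (6). ■

**Lemma A.2** *(Bounds for the score) Let $\boldsymbol H_{il}$, for $i\le n$ and $l\le r$, be predictable vector processes of norm at most one. If $\log(2r)\le n$, then*

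$$E\max_{l\le r}\Big\|\sum_i\int_0^\tau\boldsymbol H_{il}\,dM_i\Big\|\le3\sqrt{n\log(2r)}. \tag{A.5}$$

*Consequently, if $\log(2p)\le n$,*

$$\max_{j\le p}\|\boldsymbol\xi_j\|=O_p\Big(\sqrt{\log(2p)/n}\Big),\qquad\sup_{0\ne\boldsymbol\theta\in\Theta_0}\frac{|\boldsymbol\theta^T\boldsymbol\xi|}{\|\boldsymbol\theta\|_*}=O_p\Big(\sqrt{sq/n}\Big). \tag{A.6}$$

*Proof.* For $0<u\le1$, let $\Phi(\boldsymbol x)=\cosh(u\|\boldsymbol x\|)$. This function is smooth. Its Hessian has eigenvalues $u^2\Phi(\boldsymbol x)$ and $u\sinh(u\|\boldsymbol x\|)/\|\boldsymbol x\|\le u^2\Phi(\boldsymbol x)$. For $\|\boldsymbol h\|\le1$ we have $\Phi(\boldsymbol x+\boldsymbol h)\le e\Phi(\boldsymbol x)$, so Taylor's formula gives

$$\Phi(\boldsymbol x+\boldsymbol h)-\Phi(\boldsymbol x)-\nabla\Phi(\boldsymbol x)^T\boldsymbol h\le2u^2\Phi(\boldsymbol x).$$

Put $\boldsymbol S_l(t)=\sum_i\int_0^t\boldsymbol H_{il}dM_i$ and $A=\sum_iA_i$. Failure times are almost surely distinct, so the chain rule for paths of finite variation yields

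$$\begin{aligned}d\Phi(\boldsymbol S_l)&=\sum_i\{\Phi(\boldsymbol S_{l-}+\boldsymbol H_{il})-\Phi(\boldsymbol S_{l-})\}dN_i-\sum_i\nabla\Phi(\boldsymbol S_{l-})^T\boldsymbol H_{il}\,dA_i\\&\le\sum_i\{\Phi(\boldsymbol S_{l-}+\boldsymbol H_{il})-\Phi(\boldsymbol S_{l-})\}dM_i+2u^2\Phi(\boldsymbol S_{l-})dA.\end{aligned}$$

Thus $e^{-2u^2A}\Phi(\boldsymbol S_l)$ is a nonnegative local supermartingale starting at one, and its expectation at $\tau$ is at most one. Since $e^x\le2\cosh x$, Jensen's inequality gives

$$E\Big\{u\max_l\|\boldsymbol S_l(\tau)\|-2u^2A(\tau)\Big\}\le\log E\sum_l2e^{-2u^2A(\tau)}\Phi(\boldsymbol S_l(\tau))\le\log(2r).$$

Each subject fails at most once, so $EA(\tau)\le n$. Taking $u^2=\log(2r)/n$ proves (A.5).

The first bound in (A.6) is the case $r=p$, because $\|\boldsymbol X_j\|\le C$. For the second, take $r=1$ and express the functional $\boldsymbol\theta\mapsto f_{\theta,i}-\overline{f_\theta}$ in a basis orthonormal for $\|\cdot\|_*$. By (A.2), its coordinate vector has norm at most $C\sqrt{sq}$. ■

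**Proof of Theorem 1.** Work on the event of Lemma A.1. Define

$$\tilde P_G(x)=\int_0^xP_G'(y\vee\omega_n)\,dy.$$

This function is nonnegative, continuously differentiable and $\varepsilon_n$-Lipschitz. It is linear on $[0,\omega_n]$ and differs from $P_G$ by a constant on $[\omega_n,\infty)$. Let $\hat{\boldsymbol\theta}$ minimize

$$F(\boldsymbol\theta)=L(\boldsymbol\theta)+\sum_G\tilde P_G(\|\boldsymbol\theta_G\|)+\frac{C_0\omega_n^2}{q}\,\#\{G:\boldsymbol\theta_G\ne0\}$$

over $\Theta_0$. A minimizer exists because $F$ is lower semicontinuous and, by Lemma A.1(b), coercive. Properties (i) and (ii) hold by construction. We must show that $\hat{\boldsymbol\theta}$ is a local minimizer of $Q$ and satisfies (iii′).

*Step 1: every nonzero block has norm greater than $\omega_n$.* Suppose that $0<\|\hat{\boldsymbol\theta}_G\|\le\omega_n$, and multiply this block by $u$. As a function of $u>0$, $F$ is differentiable and minimal at $u=1$. On $(0,1]$ it is quadratic, with second derivative

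$$\hat{\boldsymbol\theta}_G^T\boldsymbol V_{GG}\hat{\boldsymbol\theta}_G\le C_0\omega_n^2/q.$$

It therefore rises by at most $C_0\omega_n^2/(2q)$ as $u$ decreases from one towards zero. At $u=0$ the counting term falls by twice that amount, which contradicts minimality.

*Step 2: the rate.* Put $\boldsymbol\delta=\hat{\boldsymbol\theta}-\boldsymbol\theta^*$ and $x=\|f_\delta\|_n$. Then $\|\boldsymbol\delta\|_*\le Cx$ by Lemma A.1(b). Let $J$ be the number of blocks with $\boldsymbol\theta_G^*\ne0$ and $\hat{\boldsymbol\theta}_G=0$. The inequality $F(\hat{\boldsymbol\theta})\le F(\boldsymbol\theta^*)$ gives

$$\frac{x^2}2\le\boldsymbol\delta^T\boldsymbol U(\boldsymbol\theta^*)+\varepsilon_n\sum_G\|\boldsymbol\delta_G\|+\frac{C_0\omega_n^2}qJ. \tag{A.7}$$

By (A.3), (A.4) and (A.6), the first term is at most

$$O_p\big(\sqrt{sq/n}\big)\|\boldsymbol\delta\|_*+Csq^{-\varsigma}x\le O_p(s\eta_n)x.$$

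By (5) and Condition 4(a), the second term is at most $\varepsilon_n\sqrt{2sq}\,\chi_n\|\boldsymbol\delta\|_*\le O(s\eta_n)x$.

Under the first alternative in Condition 4(b), the third term is $O(s^2\eta_n^2)$, since $J\le2s$. For the second alternative, note that each block counted by $J$ omits a nonzero part of some $\phi_{0j}$. The mean and the remainder are orthogonal, so (5) gives

$$Jd_n^2\le\sum_{j\in\mathcal A}\|\hat\phi_{nj}-\phi_{0j}\|^2\le2\chi_n^2\|\boldsymbol\delta\|_*^2+Csq^{-2\varsigma}\le C\chi_n^2(x^2+s^2\eta_n^2).$$

The third term is then at most $o(1)(x^2+s^2\eta_n^2)$.

In either case, (A.7) becomes $x^2\le O_p(s\eta_n)x+O(s^2\eta_n^2)$. Hence $x=O_p(s\eta_n)$ and, by (A.4),

$$\|\boldsymbol\delta\|_*+\|f_0-f_{\hat\theta}\|_n=O_p(s\eta_n). \tag{A.8}$$

*Step 3: local minimality.* Apply the Cauchy–Schwarz inequality to (A.3), and use Lemma A.1(a), (A.6) and (A.8):

$$\max_j\|\boldsymbol U_j(\hat{\boldsymbol\theta})\|\le\max_j\|\boldsymbol\xi_j\|+\sqrt{C_0/q}\,\|f_0-f_{\hat\theta}\|_n=O_p\bigg(\sqrt{\frac{\log(2p)}n}+\frac{s\eta_n}{\sqrt q}\bigg).$$

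This is $o_p(\lambda)$ by (6). With probability tending to one, therefore, $\|\boldsymbol U_G(\hat{\boldsymbol\theta})\|<P_G'(0+)$ for every $G$.

Take $\boldsymbol\theta\in\mathbb R^{pq}$ near $\hat{\boldsymbol\theta}$. Form $\boldsymbol\theta'$ from $\boldsymbol\theta$ by setting to zero all blocks that vanish in $\hat{\boldsymbol\theta}$. Convexity of $L$ and concavity of $P_G$ give

$$Q(\boldsymbol\theta)-Q(\boldsymbol\theta')\ge\sum_{G:\,\hat{\boldsymbol\theta}_G=0,\ \boldsymbol\theta_G\ne0}\big\{P_G'(\|\boldsymbol\theta_G\|)-\|\boldsymbol U_G(\boldsymbol\theta')\|\big\}\|\boldsymbol\theta_G\|.$$

In a small enough neighbourhood of $\hat{\boldsymbol\theta}$, this is nonnegative by continuity. In such a neighbourhood, $\boldsymbol\theta'$ lies in $\Theta_0$ and has the same nonzero blocks as $\hat{\boldsymbol\theta}$. By Step 1, all of them have norm greater than $\omega_n$. Hence

$$Q(\boldsymbol\theta')-Q(\hat{\boldsymbol\theta})=F(\boldsymbol\theta')-F(\hat{\boldsymbol\theta})\ge0,$$

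and $\hat{\boldsymbol\theta}$ is a local minimizer of $Q$.

*Step 4: the components.* For $j\in\mathcal B$, we have $\|g_{\delta,j}\|_*^2=(b-a)^2(\hat\beta_{nj}-\beta_{0j})^2/12$. For $j\in\mathcal C$, write

$$\hat g_{nj}-g_{0j}=\Pi_jg_{\delta,j}+\Pi_j(g_{\theta^*,j}-g_{0j})-\frac1\tau\mathbb P_n\int_0^\tau g_{0j}(Z_j(t))dt.$$

Since $\Pi_j$ annihilates constants, Lemma A.1(a) bounds the norm of the first term by $C\|g_{\delta,j}\|_*$. The second term has norm at most $Cq^{-\varsigma}$. The third has mean zero and variance at most $C/n$. The left side of (iii′) is thus at most

$$C\|\boldsymbol\delta\|_*^2+Csq^{-2\varsigma}+O_p(s/n),$$

which is $O_p(s^2\eta_n^2)$ by (A.8). ■

**Proof of Proposition 1.** Both effects in (4) are odd functions, so they are centred. The hazard lies in $[K,5K]$, so $P(Y(\tau)=1|\boldsymbol Z)\ge e^{-5}$. The three second-moment matrices of LLSZ equal $\tau/3$, $\tau/3$ and $0$. The argument following Conditions 3 and 4 shows that Condition 3 holds and that

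$$\Lambda_{\min}(\boldsymbol D_{\mathcal{AA}})\ge e^{-5}\tau K^2/12>2.$$

Hence $\mu\ge1$. Also $0.25/\varsigma<\nu<0.5$ and $\eta_n\asymp\sqrt{q/n}\asymp n^{-\varsigma/(2\varsigma+1)}$. Lemma A.1 applies by (3).

(a) Suppose that a sequence of local minimizers satisfies (i)–(iii). Then $0<\hat\theta_{11}\le2K\sqrt q$ with probability tending to one. Also $\|f_0-f_{\hat\theta}\|_n=O_p(\eta_n)$, by (A.4) and Lemma A.1(a). Stationarity in $\theta_{11}$, concavity and (A.3) give

$$\lambda_1\rho_1'(2K\sqrt q;\lambda_1)\le U_{11}(\hat{\boldsymbol\theta})\le|\xi_{11}|+\sqrt{C_0/q}\,\|f_0-f_{\hat\theta}\|_n=O_p(n^{-1/2}).$$

Here $\xi_{11}$ is bounded by (A.5) with $r=1$. Since $n\lambda_1^2\to\infty$ by (3), it follows that $\rho_1'(2K\sqrt q;\lambda_1)\to0$.

For the LASSO this slope equals one, a contradiction. If $p\ge n$, the last limit in (3) gives $\lambda_1^2\gg n\eta_n^2\asymp q$. The slope then tends to one for the SCAD and MCP, again a contradiction.

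(b) We use Le Cam's two-point method (see Tsybakov, 2009, Chapter 2). Choose a smooth, even, nonzero function $w$ with $0\le w\le1/4$, supported in $\{1/2<|z|<1\}$. For $h_l=2^{-l}$ and $\sigma\in\{0,1\}^{\mathbb N}$, put

$$\psi_\sigma(z)=\frac12+\frac{z^2}4+\sum_{l\ge1}\sigma_lh_l^\varsigma w(z/h_l).$$

The series and its first $k$ derivatives converge uniformly. The summands have disjoint supports, and their $k$th derivatives have a common Hölder constant. Thus every $\psi_\sigma$ is admissible in (4).

Changing $\sigma_l$ moves $\phi_{02}=K\psi_\sigma$ by $\Delta_l=K\|w\|h_l^{\varsigma+1/2}$ in norm. It changes the hazard by at most $Kh_l^{\varsigma+1}$, on a set of probability at most $h_l$. Denote the two hazards by $v$ and $v'$. The Kullback–Leibler divergence for one subject is

$$E\int_0^\tau Y\Big\{v\log\frac v{v'}-v+v'\Big\}dt\le\tau E\frac{(v-v')^2}{v'}\le h_l^{2\varsigma+3}.$$

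At sample size $n_l=\lfloor h_l^{-(2\varsigma+3)}/2\rfloor$, Pinsker's inequality bounds the total variation distance between the two samples by $1/2$. The probability that $\|\check\phi_{n_l}-\phi_{02}\|\ge\Delta_l/2$, averaged over the two values of $\sigma_l$, is therefore at least $1/4$.

Now average over independent fair choices of all coordinates of $\sigma$. The reverse Fatou lemma gives one fixed $\sigma$ with

$$\limsup_{l\to\infty}P_\sigma\big(\|\check\phi_{n_l}-\phi_{02}\|\ge\Delta_l/2\big)\ge1/4.$$

Since $\varsigma>1/2$,

$$\Delta_l\asymp n_l^{-(2\varsigma+1)/(4\varsigma+6)}\gg n_l^{-\varsigma/(2\varsigma+1)}\asymp\eta_{n_l}.$$

This proves the first assertion.

For the second, choose $\psi$ by applying the first assertion to the estimator that minimizes $L$ over $\Theta_0$. Suppose that a sequence of local minimizers of $Q$ satisfies (i)–(iii). Their three free blocks then have norms at least $c\sqrt q$ with probability tending to one. Since $\lambda_1\vee\lambda_2=o(\sqrt q)$, the SCAD and MCP are constant near such norms. By Lemma A.1(b), $\hat{\boldsymbol\theta}$ must be the unique minimizer of $L$ over $\Theta_0$. That estimator violates (iii) by the choice of $\psi$, a contradiction. ■

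## BIBLIOGRAPHY

Cohen, A., Davenport, M. A., & Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 13, 819–834.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer: New York.

Fan, J. & Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.*, 96, 1348–1360.

Fan, Y. & Lv, J. (2014). Asymptotic properties for combined $L_1$ and concave regularization. *Biometrika*, 101, 57–70.

Gaïffas, S. & Guilloux, A. (2012). High-dimensional additive hazards models and the Lasso. *Electron. J. Statist.*, 6, 522–546.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 13–30.

Honda, T. & Yabe, R. (2017). Variable selection and structure identification for varying coefficient Cox models. *J. Multivar. Anal.*, 161, 103–122.

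Janz, D. (2026). Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.

Lin, D. Y. & Ying, Z. (1994). Semiparametric analysis of the additive risk model. *Biometrika*, 81, 61–71.

Lin, W. & Lv, J. (2013). High-dimensional sparse additive hazards regression. *J. Amer. Statist. Assoc.*, 108, 247–264.

Liu, L., Liu, Y., Su, F., & Zhao, X. (2021). Variable selection and structure estimation for ultrahigh-dimensional additive hazards models. *Canad. J. Statist.*, 49, 826–852.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1679–1706.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.*, 13, 689–705.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 389–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer: New York.

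Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.*, 38, 894–942.

Zhang, C.-H. & Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.*, 27, 576–593.

Zhang, D., Pan, S., & Bi, S. (2020). A proximal MM method for the zero-norm regularized PLQ composite optimization problem. arXiv:2001.06176.
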